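\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathsf P}

\title{A Two-Thirds Law for the Size of Abstractions of Heterogeneous\\ Thermostatically Controlled Loads with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many states a model needs in order to predict the expected power consumption of a population of Thermostatically Controlled Loads (TCL), at all times and for all broadcast set-point signals. The loads follow the standard first-order dynamics with Gaussian noise of small intensity $\sigma$, start OFF at the nominal set-point, and differ only in thermal capacitance. The sampling step lies between a fixed power of $\sigma$ and $\sigma^{2/3}$. The set-point offset is real-valued, has no rate limit, and is smaller than half of the dead-band. If the capacitances have a bounded density on a compact range, then for every small enough fixed tolerance the least dimension of a continuous, possibly nonlinear and time-varying, model is $\exp(\Theta(\sigma^{-2/3}))$. For a homogeneous population it is at most polynomial in $1/\sigma$. Clustering with Markov chain abstractions attains the upper bound. If the range of capacitances is narrow enough, the worst-case error of every model below the lower bound is asymptotically at least half of the installed power, which is the error of a constant guess.
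\end{abstract}

\section{Introduction}

A population of Thermostatically Controlled Loads (TCL) can provide services to the grid when its common set-point is varied \cite{Cal09}. Planning such variations calls for a model that is much smaller than the population. For identical loads, the density equations of \cite{MC85} are the usual starting point. For loads with different parameters, \cite{KMC11,MKC13} use a single Markov chain over temperature bins, and \cite{ZLCK13} groups the loads into clusters. The work in \cite{NH17} studies how noise and heterogeneity affect the fidelity of bin models. The analysis in \cite{MLC18} shows that diversity speeds up the decay of aggregate oscillations, which suggests that heterogeneous populations should be easy to model.

The formal approach of Esmaeil Zadeh Soudjani and Abate \cite{SA13} asks for a guaranteed error. It abstracts a noisy TCL as a finite Markov chain, lumps identical chains exactly, and offers two treatments of heterogeneity. Averaging the transition matrices keeps the model small, but its error is left unquantified. Clustering comes with an error bound, but the number of clusters that the bound requires grows with the time horizon. This leaves open whether some other construction gives a small model of a heterogeneous population that stays accurate under control. General lower bounds on the size of finite abstractions have been derived from rate-distortion theory \cite{DG25}. They concern covers of state trajectories, and do not constrain a real-valued model of one averaged output.

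This article answers the question for the dynamics of \cite{SA13} as the noise intensity $\sigma$ tends to zero, with heterogeneity in the thermal capacitance and under Assumption \ref{ass} below. For capacitances with a bounded density and a small fixed tolerance, the least dimension of a model that is accurate for all horizons and inputs is
\[
\exp\big(\Theta(\sigma^{-2/3})\big),
\]
whereas a homogeneous population needs polynomially many states. The lower bound covers all continuous state-space models. The upper bound comes from clustering, with a number of clusters that does not depend on the horizon. Thus averaging over polynomially many bins cannot be given a vanishing worst-case error, and clustering is optimal up to the constant in the exponent.

The exponent has a simple heuristic explanation. Small set-point pulses can hold a load at any one of $w$ phases of its cycle, and the noise takes a time $\exp(\Theta((w\sigma)^{-2}))$ to dislodge it. With these $w$ phases as memory, a load can compare its own parameter with a broadcast value to precision $e^{-\Theta(w)}$ in time $e^{\Theta(w)}$. The two times agree when $w$ is of order $\sigma^{-2/3}$. One common signal can then store a separate bit in each of $e^{\Theta(w)}$ parameter intervals. We prove that this can be done, and that no input resolves the parameter on an essentially finer scale.

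Several tools are borrowed. Using parameter dispersion to steer systems through a common input is the idea of ensemble control \cite{LK09}; see \cite{BZL18} for phase models of TCL. The comparison uses Valiant's amplifier \cite{Val84}. The power of bounded memory to detect a small bias is the coin problem of Brody and Verbin \cite{BV10} and Steinberger \cite{Ste13}. Lemma \ref{lem:sens} adapts their method of reducing the width by random restrictions, and its bound is similar in form to Rossman's for formulas \cite{Ros18}. The use of the Borsuk--Ulam theorem follows the theory of nonlinear widths \cite{DHM89} and Pinkus's proof of the Hobby--Rice theorem \cite{Pin76}.

Section \ref{sec:model} introduces the model and states the main result. Section \ref{sec:upper} constructs the abstractions, and Section \ref{sec:lower} derives the lower bounds. The proofs are collected in the Appendix.

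\section{Aggregate Models of a Controlled Population of TCL}\label{sec:model}

\subsection{Dynamics of the Population}

A cooling TCL has temperature $\theta(t)$ and mode $m(t)\in\{0,1\}$ (OFF, ON). With sampling step $h$, it evolves as in \cite{SA13}:
\begin{equation}\label{eq:dyn}
\theta(t+1)=a\,\theta(t)+(1-a)\big(\theta_a-b\,m(t)\big)+s\,G(t),\qquad
m(t+1)=f\big(m(t),\theta(t)-u(t)\big).
\end{equation}
Here $a=e^{-\lambda h}$ and $\lambda=1/(RC_{th})$, where $R$ is the thermal resistance and $C_{th}$ the thermal capacitance. The ambient temperature is $\theta_a$, and $b=RP_{rate}$, where $P_{rate}$ is the cooling rate. The $G(t)$ are independent standard Gaussian variables, and $s=\sigma\sqrt h$. Given a nominal set-point $\theta_s$ and a dead-band $\delta$, put $\theta_\pm=\theta_s\pm\delta/2$ and
\[
f(m,\theta)=\begin{cases}1,&\theta>\theta_+,\\ 0,&\theta<\theta_-,\\ m,&\text{otherwise.}\end{cases}
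\]
The input is the set-point offset $u$, a deterministic sequence common to all loads.

A population is a probability measure $\mu$ for $\lambda$ on a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. It is homogeneous if $\mu$ is a point mass. Its expected consumption, as a fraction of the installed power, is
\[
y(t)=\int y_\lambda(t)\,\mu(d\lambda),\qquad y_\lambda(t)=\Pp_\lambda\big(m(t)=1\big).
\]

\begin{assumption}\label{ass}
The admissible inputs are all sequences with values in $[-\eta,\eta]$, where $0<\eta<\delta/2$, $\theta_a-b<\theta_--\eta$ and $\theta_++\eta<\theta_a$. Every load starts from $m(0)=0$, $\theta(0)=\theta_s$. The sampling step satisfies $\sigma^A\le h\le\sigma^{2/3}$ for a fixed $A$.
\end{assumption}

This assumption is in force throughout. The amplitude $\eta$ may be arbitrarily small, and the initial state is that of the case study in \cite{SA13}. Units are fixed, and $\sigma$ is always taken sufficiently small. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\theta_s,\delta,\theta_a,b,\eta,\lambda_{\min},\lambda_{\max}$ and $A$.

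\subsection{The Least Dimension of an Aggregate Model}

A \emph{model of dimension $n$} is a recursion
\[
\mathbf X(t+1)=F_t\big(\mathbf X(t),u(t)\big),\qquad \hat y(t)=H_t\big(\mathbf X(t)\big),\qquad \mathbf X(t)\in\mathbb R^n,
\]
with a given $\mathbf X(0)$, continuous maps $F_t$ and arbitrary maps $H_t$. It may be designed with full knowledge of $\mu,\sigma,h$. Its \emph{error} is the supremum of $|y(t)-\hat y(t)|$ over all times and admissible inputs. The constant guess $\hat y=1/2$ has error at most $1/2$. Let $n_\mu(\varepsilon)$ be the least dimension of a model with error at most $\varepsilon$.

\begin{theorem}\label{thm:main}
There are constants $c,C,\Delta>0$ with the following property. If $\mu$ has a bounded density, there is $\varepsilon_0=\varepsilon_0(\mu)>0$ such that for every $\varepsilon\in(0,\varepsilon_0)$ and all $\sigma\le\sigma_0(\mu,\varepsilon)$,
\[
\exp\big(c\,\sigma^{-2/3}\big)\le n_\mu(\varepsilon)\le\exp\big(C\sigma^{-2/3}\big).
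\]
If in addition $\mu$ is supported in an interval of length $\Delta$, one can take $\varepsilon_0=1/2$. For a homogeneous population, $n_\mu(\varepsilon)\le C\sigma^{-4}h^{-2}$ for all $\varepsilon\ge\sigma$.
\end{theorem}

The theorem is the combination of Theorems \ref{thm:hom}, \ref{thm:cluster} and \ref{thm:density}.

\section{Abstractions that Hold for All Horizons and Inputs}\label{sec:upper}

\subsection{Abstraction of a Homogeneous Population}

The error of one step must be small compared with the rate at which a load forgets its past. We therefore replace the bins of \cite{SA13} by a quadrature, in the spirit of \cite{TH91}. Put $B=1/s$, let $[\theta]_B$ be the projection of $\theta$ on $[-B,B]$, and define
\[
\psi_\lambda(m,\theta)=a[\theta]_B+(1-a)(\theta_a-bm),\qquad \mathcal G=s^3\mathbb Z\cap[-2B,2B].
\]
The abstraction is a Markov chain on pairs $(m,j)\in\{0,1\}\times\mathcal G$. In one step it draws $\theta\sim\mathcal N(j,s^2/2)$, sets $m'=f(m,\theta-u)$, and draws $j'\in\mathcal G$ with probability proportional to $\exp(-(j'-\psi_\lambda(m,\theta))^2/s^2)$. It starts from one extra state, in which $m=0$ and $\theta=\theta_s$. Its transition matrix $P_\lambda(u)$ is continuous in $u$ and has at most $Cs^{-4}$ rows. Let $\hat y_\lambda(t)$ be the probability that the chain has $m=1$ at time $t$.

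\begin{theorem}\label{thm:hom}
For every $\lambda$ and every admissible input:
\begin{enumerate}
\item[(i)] $|y_\lambda(t)-\hat y_\lambda(t)|\le\exp(-s^{-2})$ for all $t$;
\item[(ii)] any $T_0=\lceil\exp(Cs^{-2})\rceil$ steps of the chain contract total variation distance by a factor $1/2$;
\item[(iii)] $|\partial_\lambda P_\lambda(u)|\le16s^{-4}P_\lambda(u)$ entrywise.
\end{enumerate}
\end{theorem}

\subsection{Abstraction of a Heterogeneous Population by Clusters}

The number of clusters is governed by the sensitivity of $\hat y_\lambda$ to $\lambda$. Parts (ii) and (iii) only bound it by $\exp(C\sigma^{-2}h^{-1})$. Two lemmas give the correct order.

Identify a map between finite sets with its $0$--$1$ stochastic matrix. A stochastic matrix is \emph{$w$-collapsible} if it is the mean of a random map whose range has at most $w$ points with probability at least $1/2$.

\begin{lemma}\label{lem:collapse}
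There is a constant $w_*\in\mathbb N$ such that, for every integer $w\in[w_*,\sigma^{-2/3}]$, every product of $\tau(w)=\lceil\exp(C(w\sigma)^{-2})\rceil$ consecutive matrices $P_\lambda(u(t))$ is $w$-collapsible.
\end{lemma}

The second lemma concerns general finite chains. A \emph{pair} is a stochastic matrix $P$, possibly rectangular, together with a matrix $\dot P$ that has zero row sums and vanishes where $P$ does. Pairs are multiplied by the product rule. The \emph{score} of a pair is $S(x,x')=\dot P(x,x')/P(x,x')$, and we write
\[
M_P(\gamma)=\max_x\sum_{x'}P(x,x')\,e^{\gamma|S(x,x')|}.
\]

\begin{lemma}\label{lem:sens}
There is an absolute constant $C_0$ with the following property. Let $Q_1,\dots,Q_J$ be pairs with $M_{Q_j}(1/\Gamma)\le e$, and let $Q_1,\dots,Q_{J-1}$ be $w$-collapsible. Then for every real $p\ge1$,
\[
M_{Q_1\cdots Q_J}(1/\Gamma')\le e,\qquad\text{where }\ \Gamma'=(C_0p)^{2w}J^{1/p}\,\Gamma .
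\]
\end{lemma}

Applying the two lemmas at successive time scales, with $w$ halved each time, gives the upper bound.

\begin{theorem}\label{thm:cluster}
For all $\lambda$, all times and all admissible inputs, $|\partial_\lambda\hat y_\lambda(t)|\le\exp(C\sigma^{-2/3})$. Consequently every population $\mu$ has a clustered Markov chain abstraction with at most $\exp(C\sigma^{-2/3})$ states and error at most $\sigma$.
\end{theorem}

\section{Limits of Aggregation under Set-Point Control}\label{sec:lower}

\subsection{Addressing the Loads through a Common Set-Point}

The next theorem states that one input can write a separate bit in each of many parameter intervals. A second input then compares the stored bits with a given word, and each load reports the outcome through its mode.

\begin{theorem}\label{thm:address}
There are constants $\Delta\in(0,\lambda_{\min})$ and $c_*>0$ such that the following holds. Let
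\[
\exp(-c_*\sigma^{-2/3})\le r\le\sigma,
\]
and let $I_1<\dots<I_K$ be closed intervals, at mutual distance at least $2r$, inside an interval $W\subset[\lambda_{\min},\lambda_{\max}]$ of length at most $\Delta$. There are admissible \emph{writing inputs} of a common length, depending continuously on $\mathbf v\in[-1,1]^K$, and admissible \emph{reading inputs} indexed by $\mathbf z\in\{-1,1\}^K$, with these properties. Writing $\mathbf v$ and then reading with $\mathbf z$ takes a number of steps $N$, independent of $\mathbf v$, with
\begin{equation}\label{eq:time}
hN\le CK(\sigma/r)^4\log^3(1/r).
\end{equation}
If $\lambda\in I_i$ and $|v_i|=1$, then with probability at least $1-4\sigma$,
\[
m(N)=\frac{1+v_iz_i}{2}\qquad\text{and}\qquad \theta_+-\tfrac34\eta\le\theta(N)\le\theta_+-\tfrac14\eta .
\]
\end{theorem}

The resolution $r$ can be far below the noise level $\sigma$.

\subsection{Lower Bounds for Arbitrary Models}

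A model of low dimension must confuse some message $\mathbf v$ with $-\mathbf v$. The same reading input then turns almost all of the addressed loads ON in one case and OFF in the other.

\begin{theorem}\label{thm:lower}
In the setting of Theorem \ref{thm:address}, for every population $\mu$ and every model of dimension $n$ there are an admissible input and a time $N$ satisfying \eqref{eq:time} such that
\[
|y(N)-\hat y(N)|\ge\sum_{i=1}^K\mu(I_i)-n\max_i\mu(I_i)-\frac12-4\sigma .
\]
\end{theorem}

Taking the intervals to be single points gives a statement on finite populations.

\begin{corollary}\label{cor:finite}
Consider $n_p$ loads of equal rating whose parameters $\lambda$ lie in an interval of length $\Delta$ and are at least $2r$ apart, with $r$ as above. Every model of dimension $n$ has error at least $\frac12-\frac{n}{n_p}-4\sigma$. If $r=\sigma$, this error occurs within a time $hN\le Cn_p\log^3(1/\sigma)$.
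\end{corollary}

For such a population the dimension must be proportional to $n_p$, whereas for identical loads the bound of Theorem \ref{thm:hom} does not depend on $n_p$.

When the parameters cover a wide range, the loads outside $W$ do not follow the intended operations, and they might mask the others. A spectral argument rules this out when $W$ contains the slowest loads.

\begin{theorem}\label{thm:density}
Let $\mu$ have a bounded density. There is $\varepsilon_0(\mu)>0$ such that, for $\sigma\le\sigma_0(\mu)$, every model of dimension at most $\exp(\frac14c_*\sigma^{-2/3})$ has error at least $\varepsilon_0(\mu)$. If $\mu$ is supported in an interval of length $\Delta$, the error is at least $\frac12-5\sigma$.
\end{theorem}

\begin{remark}
For switched linear models $\mathbf X(t+1)=F_t(u(t))\mathbf X(t)$, $\hat y=H_t\mathbf X$, continuity in $u$ is not needed. In the proofs, replace $\mathbf v$ by a random message with independent entries $\pm1$ of means $v_i$. The expected state of the model is then a polynomial in $\mathbf v$, and the arguments apply to the expected outputs. In particular, the bounds cover the averaged model of \cite{SA13}, however its matrices are extended to real set-points.
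\end{remark}

\section{Conclusions and Future Work}

Under Assumption \ref{ass} and for small noise, a bounded density of thermal capacitances raises the size of an accurate aggregate model from polynomial in $1/\sigma$ to $\exp(\Theta(\sigma^{-2/3}))$. Clustering attains this order, and no continuous model improves on it.

The results are asymptotic and concern the worst input. The constants are not explicit, and we make no numerical claim for the noise levels of the case study in \cite{SA13}. The exponential lower bound uses very long inputs with finely tuned levels, although Corollary \ref{cor:finite} shows that the obstruction begins on nearly linear horizons. A guarantee for a small model must therefore use some restriction on the inputs or on the horizon. The corresponding laws for rate-limited or coarsely quantized set-points, and for several heterogeneous parameters, are not settled here.

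\begin{thebibliography}{99}\small
\bibitem{BZL18} W.~Bomela, A.~Zlotnik, and J.-S. Li, \emph{A phase model approach for thermostatically controlled load demand response}, arXiv:1803.03379, 2018.
\bibitem{BV10} J.~Brody and E.~Verbin, \emph{The coin problem and pseudorandomness for branching programs}, in Proc. 51st IEEE Symposium on Foundations of Computer Science, 2010.
\bibitem{Cal09} D.~S. Callaway, \emph{Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy}, Energy Conversion and Management, 50 (2009), pp.~1389--1400.
\bibitem{DG25} G.~Delimpaltadakis and G.~Gleizer, \emph{An information theory of finite abstractions and their fundamental scalability limits}, arXiv:2512.03977, 2025.
\bibitem{DHM89} R.~DeVore, R.~Howard, and C.~Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math., 63 (1989), pp.~469--478.
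\bibitem{SA13} S.~Esmaeil Zadeh Soudjani and A.~Abate, \emph{Aggregation and control of populations of thermostatically controlled loads by formal abstractions}, arXiv:1307.6716, 2013.
\bibitem{Hor90} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{KMC11} S.~Koch, J.~L. Mathieu, and D.~S. Callaway, \emph{Modeling and control of aggregated heterogeneous thermostatically controlled loads for ancillary services}, in Proc. 17th Power Systems Computation Conference, 2011.
\bibitem{LK09} J.-S. Li and N.~Khaneja, \emph{Ensemble control of Bloch equations}, IEEE Trans. Automatic Control, 54 (2009), pp.~528--536.
\bibitem{MC85} R.~Malham\'e and C.-Y. Chong, \emph{Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system}, IEEE Trans. Automatic Control, 30 (1985), pp.~854--860.
\bibitem{MKC13} J.~L. Mathieu, S.~Koch, and D.~S. Callaway, \emph{State estimation and control of electric loads to manage real-time energy imbalance}, IEEE Trans. Power Systems, 28 (2013), pp.~430--440.
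\bibitem{MLC18} D.~M\'etivier, I.~Luchnikov, and M.~Chertkov, \emph{Power of ensemble diversity and randomization for energy aggregation}, arXiv:1808.09555, 2018.
\bibitem{NH17} M.~S. Nazir and I.~A. Hiskens, \emph{Noise and parameter heterogeneity in aggregate models of thermostatically controlled loads}, in Proc. IFAC World Congress, 2017.
\bibitem{Pin76} A.~Pinkus, \emph{A simple proof of the Hobby--Rice theorem}, Proc. Amer. Math. Soc., 60 (1976), pp.~82--84.
\bibitem{Ros18} B.~Rossman, \emph{The average sensitivity of bounded-depth formulas}, Computational Complexity, 27 (2018), pp.~209--223.
\bibitem{Ste13} J.~Steinberger, \emph{The distinguishability of product distributions by read-once branching programs}, in Proc. IEEE Conference on Computational Complexity, 2013.
\bibitem{TH91} G.~Tauchen and R.~Hussey, \emph{Quadrature-based methods for obtaining approximate solutions to nonlinear asset pricing models}, Econometrica, 59 (1991), pp.~371--396.
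\bibitem{Val84} L.~G. Valiant, \emph{Short monotone formulae for the majority function}, J. Algorithms, 5 (1984), pp.~363--366.
\bibitem{ZLCK13} W.~Zhang, J.~Lian, C.-Y. Chang, and K.~Kalsi, \emph{Aggregated modeling and control of air conditioning loads for demand response}, IEEE Trans. Power Systems, 28 (2013).
\end{thebibliography}

\section{Appendix}

We repeatedly write $\theta=\bar\theta+\xi$, where $\xi(t+1)=a\xi(t)+sG(t)$ and $\xi(0)=0$. Then $\bar\theta$ obeys the temperature recursion without noise, driven by the actual modes. The Gaussian process $\xi$ does not depend on the modes, and its variance is at most $s^2/(1-a^2)\le C\sigma^2$. Hence
\begin{equation}\label{eq:noise}
\Pp\Big(\max_{t\le N}|\xi(t)|>\rho\Big)\le2N\exp(-c\rho^2/\sigma^2).
\end{equation}

\subsection{Proofs of the Statements of Section \ref{sec:upper}}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
Let $\mathcal K$ be the transition kernel of \eqref{eq:dyn}, and let $\mathcal K^c$ be the same kernel with the conditional mean of the temperature replaced by $\psi=\psi_\lambda(m,\theta)$. They agree for $|\theta|\le B$. The pairs $(m,\theta)$ drawn by the abstraction form a Markov process, with kernel $\tilde{\mathcal K}$. All estimates below are uniform in the input.

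If $\phi_v$ is the centered Gaussian density of variance $v$, then
\[
\phi_{s^2/2}(j-\psi)\,\phi_{s^2/2}(\theta'-j)=\phi_{s^2}(\theta'-\psi)\,\phi_{s^2/4}\big(j-\tfrac{\psi+\theta'}2\big).
\]
Poisson summation gives $s^3\sum_{j\in s^3\mathbb Z}\phi_v(j-x)=1+O(e^{-c/s^4})$, uniformly in $x$ and in $v\ge s^2/4$. Since $|\psi|\le B$, the lattice points outside $\mathcal G$ carry weight $O(e^{-c/s^4})$. Thus $\tilde{\mathcal K}$ and $\mathcal K^c$ are within $e^{-c/s^4}$ in total variation, from every state.

Under $\mathcal K^c$, convexity gives $\E\theta(t+1)^2\le a\,\E[\theta(t)]_B^2+C(1-a)$, so $\E\theta(t)^2\le a^tB^2+C$ for $t\ge1$. Therefore, from every state,
\begin{equation}\label{eq:compact}
\Pp\big(|\theta(t_0)|\le C\big)\ge\tfrac12,\qquad t_0=\lceil Ch^{-1}\log B\rceil .
\end{equation}
Let $U=(\theta_a,\theta_a+1)$. From a bounded temperature, the next temperature has density at least $e^{-C/s^2}$ on $U$. From $U$, the next mode is ON. So $t_0+2$ steps of $\mathcal K^c$ dominate $e^{-C/s^2}$ times the uniform law on $\{1\}\times U$. With a suitable constant in $T_0$, it follows that $T_0-1$ steps of $\mathcal K^c$ contract total variation by $1/4$. The same number of steps of $\tilde{\mathcal K}$ contract it by $1/4+2T_0e^{-c/s^4}\le1/2$. Since $T_0$ steps of the finite chain factor through $T_0-1$ steps of $\tilde{\mathcal K}$, (ii) follows.

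For the true process $\bar\theta\in[\theta_a-b,\theta_a]$, so $\Pp(|\theta(t)|>B)\le e^{-c/(s\sigma)^2}$. Telescope the difference of the two laws, using $\mathcal K$ before the replaced step and $\tilde{\mathcal K}$ after it. This gives
\[
|y_\lambda(t)-\hat y_\lambda(t)|\le2T_0\big(e^{-c/s^4}+e^{-c/(s\sigma)^2}\big)\le e^{-1/s^2}.
\]
For (iii), the logarithm of the probability of drawing $j'$ has $\psi$-derivative at most $8B/s^2$ in absolute value, and $|\partial_\lambda\psi|\le2Bh\le2B$. Integrate over $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collapse}]
We first claim that, among any $w+1$ states of the chain, two can be coupled so as to meet within $t_1=t_0+\lceil C/h\rceil$ steps with probability at least $q=\exp(-C(w\sigma)^{-2})$. It suffices to prove the corresponding overlap of laws for $\mathcal K^c$. Indeed, passing to $\tilde{\mathcal K}$ costs $2t_1e^{-c/s^4}\ll q$, and the next state of the chain is drawn from $(m,\theta)$. Note that $hw\le1$ and $(w\sigma)^{-2}\ge\sigma^{-2/3}\ge w$.

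Use \eqref{eq:compact} and restart the decomposition $\theta=\bar\theta+\xi$ at time $t_0$. By \eqref{eq:noise}, with probability at least $1/4$ we have both $|\theta(t_0)|\le C$ and $|\xi|\le1/w$ during the next $C/h$ steps. On this event the projection is inactive. If $w_*$ is large, Assumption \ref{ass} then forces the load to leave either mode within $O(1/h)$ steps. In particular it switches from ON to OFF, at a temperature below $\theta_-+\eta<\theta_s$. It remains OFF until it has passed $\theta_s$, because $\theta_s<\theta_+-\eta$, and it overshoots $\theta_s$ by at most $Ch+2/w$.

Let $T$ be the first time after $t_0$ with $m=0$ and $|\theta-\theta_s|\le C/w$. We have shown that $T\le t_0+C/h$ with probability at least $1/4$. Divide this time range into $w$ intervals of at most $C/(hw)$ steps. For each starting state, some interval contains $T$ with probability at least $1/(4w)$. Two of the $w+1$ states share such an interval.

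Let $t_*$ be the time $\lceil c'/h\rceil$ steps after the start of the shared interval. Choose $c'$ so small that an OFF load near $\theta_s$ drifts by less than $(\delta/2-\eta)/2$ in this time. For large $w_*$, the interval ends at least $c'/(2h)$ steps before $t_*$. Condition on $T$ and $\theta(T)$, and continue the linear recursion in the OFF mode up to $t_*$. The result is Gaussian with variance between $c\sigma^2$ and $C\sigma^2$. Its mean is within $C/w$ of a point $\theta_*$ that depends only on the interval. Its density on $[\theta_*,\theta_*+\sigma]$ is therefore at least $c\sigma^{-1}\exp(-C(w\sigma)^{-2})$. This continuation agrees with $\mathcal K^c$ unless it leaves $[-B,\theta_+-\eta]$, which has probability at most $Ch^{-1}e^{-c/\sigma^2}$. The two laws at $t_*$ thus overlap by at least
\[
cw^{-1}\exp\big(-C(w\sigma)^{-2}\big)-Ch^{-1}e^{-c/\sigma^2}.
\]
The second term is negligible for large $w_*$, and overlap does not decrease with time. This proves the claim.

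Now start one particle in every state and run rounds of $t_1$ steps, merging particles that meet. While more than $w$ remain, couple two of them as in the claim and move the others independently. Each particle follows the chain, so the resulting random map has the required mean. The expected number of rounds until at most $w$ particles remain is at most $Cs^{-4}/q$. Markov's inequality concludes the proof, since $t_1$ and $s^{-4}$ are polynomial in $1/\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sens}]
The score of a product is the conditional expectation, given the end points, of the sum of the scores along the path. The inequalities of Jensen and Cauchy--Schwarz give the following facts.
\begin{enumerate}
\item[(a)] $M_{PQ}(\gamma)\le M_P(\gamma)M_Q(\gamma)$, and $M_P(\alpha\gamma)\le M_P(\gamma)^\alpha$ for $\alpha\in[0,1]$.
\item[(b)] If a pair $P$ is the mean of a random pair $P'$, then $M_P(\gamma)\le\E M_{P'}(\gamma)$.
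\item[(c)] If $\dot P=\dot P'+\dot P''$, and $M',M''$ refer to the pairs $(P,\dot P')$ and $(P,\dot P'')$, then $M_P(\gamma/2)^2\le M'(\gamma)M''(\gamma)$.
\end{enumerate}
Say that a pair has \emph{size} $\beta\ge0$ if $\log M_P(\gamma)\le\gamma\beta$ for $0\le\gamma\le\max(1,1/\beta)$. Sizes add under products, and dividing $\dot P$ by $\kappa\ge1$ divides the size by $\kappa$. Put $\chi(\beta)=\min(\beta,\beta^p)$. For a product of pairs of sizes $\beta_t$, consider the inequality
\begin{equation}\label{eq:ind}
\log M(1/Z)\le1+\sum_t\chi(\beta_t).
\end{equation}
Let $(\mathrm H_w)$ assert \eqref{eq:ind} with $Z=Z_w$ whenever every factor has at most $w$ rows. Let $(\mathrm G_w)$ assert it with $Z=2\kappa Z_w$ whenever every factor but the last is $w$-collapsible. Here $\kappa=C_1p$ for a large absolute constant $C_1$, and $Z_w=(42\kappa p)^{w-1}$.

Statement $(\mathrm H_1)$ holds because only the last factor can have a nonzero derivative, and $\beta\le1+\chi(\beta)$.

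\smallskip
\emph{Step 1: $(\mathrm H_w)$ implies $(\mathrm G_w)$.} By (c), it suffices to prove \eqref{eq:ind} with $Z=\kappa Z_w$ when only the factors of one parity are differentiated. Call these factors free, and divide their derivatives by $\kappa$. Fix the initial state. Replace the other factors, except possibly the last one, by independent random maps from the definition of collapsibility. The mean of the resulting pair is the original pair.

Cut the product after each map whose range has at most $w$ points, and keep only those points. Each segment has at most $w$ rows. A segment whose set of free factors is $I$ has size $\beta_I/\kappa$, where $\beta_I=\sum_{t\in I}\beta_t$. By $(\mathrm H_w)$ and (b), it remains to show that
\begin{equation}\label{eq:merge}
\E\exp\Big(\sum_{\text{segments }I}\chi(\beta_I/\kappa)\Big)\le\exp\Big(\sum_t\chi(\beta_t)\Big).
\end{equation}
For a run $I$ of $g$ consecutive free factors, put
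\[
Y_I=\min\big(1,\max_{t\in I}\beta_t\big)^p\,\big(g/\kappa+(g/\kappa)^p\big)e^{g/\kappa}.
\]
Then
\[
e^{\chi(\beta_I/\kappa)}\le(1+Y_I)\exp\Big(\kappa^{-1}\sum_{t\in I}\chi(\beta_t)\Big).
\]
To check this, use $e^x\le1+xe^x$, together with $\beta_I\le g\max_I\beta_t$ if all $\beta_t\le1$, and with $\beta_I\le g+\sum_I\chi(\beta_t)$ otherwise.

Given disjoint runs are all segments with probability at most $\prod2^{1-|I|}$, because no map inside them may produce a cut. Expanding the product therefore gives
\[
\log\E\prod_{\text{segments}}(1+Y_I)\le\sum_{\text{runs }I}2^{1-|I|}Y_I
\le\sum_t\chi(\beta_t)\sum_{g\ge1}g\,2^{1-g}\big(g/\kappa+(g/\kappa)^p\big)e^{g/\kappa}.
\]
For $C_1\ge4$ we have $(g/\kappa)^p\le2C_1^{-1}e^{g/4}$ and $e^{g/\kappa}\le e^{g/4}$. Since $e^{1/2}<2$, the last series is at most $1/2$ for large $C_1$. As $\kappa^{-1}\le1/2$, \eqref{eq:merge} follows.

\smallskip
\emph{Step 2: $(\mathrm G_w)$ implies $(\mathrm H_{w+1})$.} Add unreachable states, with deterministic rows and zero derivatives, so that all factors $P_t$ but the last are square of order $w+1$. Put $\epsilon_t=\max_x(1-\max_{x'}P_t(x,x'))$. Group the factors into consecutive blocks with $1\le\sum\epsilon_t<2$, where the last block may have a smaller sum.

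Sampling the rows of a square $P_t$ independently yields a bijection with probability at most $1-\epsilon_t$: once all rows but one are sampled, at most one value of the remaining row does so. Hence every block but the last is $w$-collapsible. By $(\mathrm G_w)$, it suffices to show that a block with $\Sigma=\sum\chi(\beta_t)>0$ has size $\chi^{-1}(\Sigma)$ after its derivative is divided by $21p$. With $\alpha=\min(1,\Sigma^{1/p})$, this follows by (a) from
\begin{equation}\label{eq:block}
\sum_t\log M_{P_t}\big(1/(p\alpha)\big)\le21\max(1,\Sigma).
\end{equation}

If $\beta_t>\alpha$, then $\alpha=1$ and the term is at most $\beta_t=\chi(\beta_t)$. If $0<\beta_t\le\alpha$, put
\[
\bar\epsilon=\max\big(\epsilon_t,(\beta_t/\alpha)^p\big),\qquad \varrho=\log(e/\bar\epsilon),\qquad V=|S|/(\varrho\beta_t).
\]
Since $\bar\epsilon^{1/p}\varrho\le p$, we have $|S|/(p\alpha)\le V$. In any fixed row, $\E e^{\varrho V}\le e$. We claim that $\E e^V\le1+7\bar\epsilon$, which is clear for $\bar\epsilon>1/2$. Otherwise let $\mathcal J$ be the event that a fixed most likely successor is not chosen. Then $\Pp(\mathcal J)\le\bar\epsilon$, and H\"older's inequality gives
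\[
\E[e^V;\mathcal J]\le e^{1/\varrho}\,\bar\epsilon^{\,1-1/\varrho}=e\bar\epsilon,\qquad\text{hence}\qquad \E[V;\mathcal J]\le\bar\epsilon .
\]
The score has mean zero and is constant outside $\mathcal J$, so $V\le2\bar\epsilon$ there. Thus $\E e^V\le1+4\bar\epsilon+e\bar\epsilon$, as claimed. The left side of \eqref{eq:block} is therefore at most $14+7\Sigma/\alpha^p\le21\max(1,\Sigma)$.

\smallskip
\emph{Step 3.} By induction, $(\mathrm G_w)$ holds for all $w$. After its derivative is divided by $\Gamma J^{1/p}$, each $Q_j$ has size $J^{-1/p}$, and the right side of \eqref{eq:ind} equals $2$. By (a), the lemma holds with $\Gamma'=4\kappa Z_wJ^{1/p}\Gamma$, and $4\kappa Z_w\le(C_0p)^{2w}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
Use the pairs $(P_\lambda(u),\partial_\lambda P_\lambda(u))$. Let $\Gamma(\tau)$ be the least $\Gamma$ such that $M(1/\Gamma)\le e$ for all products of at most $\tau$ steps, all inputs and all $\lambda$. By Theorem \ref{thm:hom}(iii), $\Gamma(\tau)\le16s^{-4}\tau$.

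Let $w_i=2^{i_*-i}w_*$ for $0\le i\le i_*$, where $i_*$ is the largest integer for which $w_0\le\sigma^{-2/3}$. Then $\log\tau(w_i)\le C4^iw_0$, and in particular $\log\Gamma(\tau(w_0))\le Cw_0$. Cut a product of at most $\tau(w_{i+1})$ steps into blocks of $\tau(w_i)$ steps. Lemmas \ref{lem:collapse} and \ref{lem:sens}, with $w=w_i$ and $p=8^i$, give
\[
\log\Gamma(\tau(w_{i+1}))\le\log\Gamma(\tau(w_i))+C(i+1)2^{-i}w_0 .
\]
These increments are summable, so $\log\Gamma(\tau(w_*))\le Cw_0$. Apply the lemmas once more to products of at most $T=T_0^2$ steps, with $w=w_*$ and $p=\log T\le Cs^{-2}$. This costs a factor polynomial in $1/\sigma$. Hence $\Gamma(T)\le\exp(C\sigma^{-2/3})$.

Expand $\partial_\lambda\hat y_\lambda(t)$ by the product rule. The last $\min(t,T)$ terms together contribute at most $\Gamma(T)$, because $M(1/\Gamma)\le e$ implies $\E|S|\le\Gamma$ in each row. By Theorem \ref{thm:hom}, a term followed by $i$ further matrices is at most $16s^{-4}2^{-\lfloor i/T_0\rfloor}$. The sum of these over $i\ge T$ is less than $1$. This proves the derivative bound.

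Partition $[\lambda_{\min},\lambda_{\max}]$ into intervals of length at most $\frac12\sigma\exp(-C\sigma^{-2/3})$ and choose one value of $\lambda$ in each. Take the block-diagonal chain formed by the corresponding abstractions, with initial weights equal to the $\mu$-masses of the intervals. Its error is at most $\sigma/2+e^{-1/s^2}\le\sigma$, and it has the stated size.
\end{proof}

\subsection{Proofs of the Statements of Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:address}]
Small constants are chosen in the following order: first $\ell$, then $\Delta$ and $c_1$, then $c_*$.

\smallskip
\emph{Step 1: nominal paths.} Consider $d\vartheta/d\zeta=\theta_a-bm-\vartheta$ in a clock variable $\zeta$. The \emph{reference loop} starts OFF at $\theta_s$. It switches ON at time $\zeta_1$, when it reaches $\theta^\uparrow=\theta_+-\eta/2$, and OFF at time $\zeta_2$, when it reaches $\theta^\downarrow=\theta_-+\eta/2$. Its return to $\theta_s$ completes one \emph{cycle}. Within a cycle, $\zeta$ is measured from the start of that cycle.

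For $|x|\le\ell$, \emph{position} $x$ is the reference loop delayed by $\log(1-x)$. With $\nu=(\theta_a-\theta^\uparrow)/b\in(0,1)$, its first two arcs are
\[
\vartheta^{\rm off}_x(\zeta)=\theta_a-b\nu(1-x)e^{\zeta_1-\zeta},\qquad
\vartheta^{\rm on}_x(\zeta)=\theta_a-b+b(1-\nu)(1-x)e^{\zeta_1-\zeta}.
\]
The first increases in $x$ and the second decreases, at a rate at least $c_0>0$ throughout the cycle. The OFF arc of $x$ meets the ON arc of $x'$ at the time
\[
\zeta_1+\log\big(1-\mathrm{key}(x,x')\big),\qquad \mathrm{key}(x,x')=\nu x+(1-\nu)x'.
\]
Switching ON at this time passes exactly from position $x$ to position $x'$. A \emph{nominal path} starts at position $0$ and makes one such passage per cycle. Its mode is taken right-continuous, and its temperature stays in $[\theta^\downarrow-C\ell,\theta^\uparrow+C\ell]$.

\smallskip
\emph{Step 2: tracking.} The inputs are timed by a clock $\zeta(t+1)=\zeta(t)+h\lambda^*(t)$, with $\zeta(0)=0$ and $\lambda^*(t)\in W$. A load \emph{follows} a nominal path up to $t$ if $m(i)$ equals the nominal mode at $\zeta(i)$ for all $i\le t$. In that case
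\begin{equation}\label{eq:track}
|\bar\theta(t)-\vartheta(\zeta(t))|\le Ch+Ch\sum_{i<t}a^{t-1-i}|\lambda-\lambda^*(i)|.
\end{equation}
Indeed, each step multiplies the difference by $a$ and adds at most $bh|\lambda-\lambda^*(i)|$. A step that contains a nominal switching adds a further $Ch$, and such steps are at least $c/h$ apart. For $\lambda\in W$, the right side of \eqref{eq:track} is at most $C(h+\Delta)$.

\smallskip
\emph{Step 3: moves and tosses.} At the start and at the end of each cycle, the loads occupy a prescribed finite list of positions. Each position has a \emph{radius}, such that the corresponding open intervals are disjoint and lie in $[-\ell,\ell]$. A load is \emph{safe} during a cycle if $|\theta-\vartheta|$ is less than $c_0$ times the smaller of the radii of its initial and final positions.

A \emph{move} sends positions $x_1>x_2>\cdots$, of radii $R_1,R_2,\dots$, to targets $x_1',x_2',\dots$ such that $\mathrm{key}(x_i,x_i')$ is nonincreasing in $i$. It is implemented as follows.
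\begin{itemize}
\item At the last step before the nominal ON switching of group $i$, put the upper threshold $\theta_++u$ at the current value of $\vartheta^{\rm off}_{x_i-R_i}$. If several groups share the step, use the lowest value.
\item For each target $x'$ of radius $R'$, at the last step before $\zeta_2+\log(1-x')$, put the lower threshold $\theta_-+u$ at the current value of $\vartheta^{\rm on}_{x'-R'}$. If several targets share the step, use the highest value.
\item At all other steps put $u=0$.
\end{itemize}
Each threshold separates the safe loads that are due to switch from those behind them. For small $\ell$, the first kind of pulse has $u\in[-\eta,0]$, the second has $u\in[0,\eta]$, and safe loads stay in $(\theta_-,\theta_+)$. So no other switching occurs, and safe loads follow their nominal paths. Every order-preserving map is a move, including maps that merge positions. The identity move is called an idle cycle.

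A \emph{toss} splits position $0$, of radius $R_0$, into $\pm d$, while all other positions have $|x|\ge d$ and stay fixed. We require $d\ge Ch$, so that the keys $\pm(1-\nu)d$ correspond to distinct steps, which are shared with no other group. At the earlier of these steps, put the upper threshold at a \emph{level} $Z$ with $|Z-\vartheta_0^{\rm off}|\le c_0R_0$. All other pulses are as in a move. A safe load at position $0$ goes to $+d$ if its temperature exceeds $Z$, and to $-d$ otherwise. The other safe loads are unaffected.

\smallskip
\emph{Step 4: registers and parameters.} Put $D=\ell/8$. The \emph{registers} are the positions $jD$, $|j|\le7$, with radius $\nu D/2$. Two adjacent registers $x\pm D/2$ can be exchanged in two cycles. First send them to $x\mp\nu D/2$, keeping the radii; this is a move because the keys are $x\pm\nu^2D/2$. Then restore the spacing by an order-preserving move. Hence any map from registers to registers takes a bounded number of cycles.

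We shall use the integers
\[
k=\lceil2\log_2(\sigma/r)+\log_2\log(1/r)+C\rceil,\qquad L=\lceil C\log(1/r)\rceil,
\]
and the numbers $d=D/(2k+1)$ and $\rho=c_1d$. Since $k\le Cc_*\sigma^{-2/3}$, we have $\rho\ge c\,c_*^{-1}\sigma^{2/3}\ge\max(h,\sigma)$ for small $c_*$. Let $\mathcal E$ be the event that $|\xi(t)|\le\rho$ for all $t\le N$. On $\mathcal E$, a load with $\lambda\in W$ that has followed a nominal path satisfies
\[
|\theta-\vartheta|\le C(h+\Delta)+\rho<c_0\nu D/2 .
\]
By induction on the steps, it is therefore safe in all operations on registers.

\smallskip
\emph{Step 5: the outcome of a toss.} Let a toss at step $t$ be preceded by $L$ idle cycles, which begin at step $t'$ and use a constant clock rate $\lambda^*$. Let $\bar\theta_\lambda$ solve the noise-free recursion with $\bar\theta_\lambda(t')=\theta_s$ and the modes of position $0$, and put $g(\lambda)=\bar\theta_\lambda(t)$. By the choice of $L$, a load at position $0$ satisfies
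\begin{equation}\label{eq:coin}
|\theta(t)-g(\lambda)-\xi'|\le r^2,\qquad \xi'=s\sum_{i=t'}^{t-1}a^{t-1-i}G(i),
\end{equation}
and on $\mathcal E$ also $|\theta(t)-g(\lambda)|\le2\rho$. The variables $\xi'$ of different tosses are independent. The standard deviation $\varsigma(\lambda)$ of $\xi'$ satisfies $c\sigma\le\varsigma\le C\sigma$ and $|\varsigma'|\le C\sigma$.

As in \eqref{eq:track}, $|g(\lambda^*)-\vartheta_0^{\rm off}|\le Ch$, and $\bar\theta_\lambda$ stays within $C(h+\Delta)$ of the reference loop for $\lambda\in W$. Differentiating the recursion and summing by parts gives
\[
g'(\lambda)=\frac{ha}{1-a}\Big[\bar\theta_\lambda(t)-(1-a)\sum_{i=t'+1}^{t-1}a^{t-1-i}\bar\theta_\lambda(i)-a^{t-1-t'}\theta_s\Big].
\]
The bracket is the current temperature minus a weighted average of past ones. The current one is at least $\theta^\uparrow-C\ell$, and all past ones are at most $\theta^\uparrow+C\ell$. The part of the preceding cycle in which the reference loop is below $\theta_s$ has weight at least $c$. Hence, for small $\ell$,
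\begin{equation}\label{eq:mono}
g'(\lambda)\ge c\qquad(\lambda\in W).
\end{equation}

\smallskip
\emph{Step 6: comparison with a value $\lambda^*\in W$.} The following routine acts on the loads in register $0$, while the others rest in registers with $|j|\ge3$. It sends each load to $2D$ or $-2D$. We show that if $|\lambda-\lambda^*|\ge r$, the sign is that of $\lambda-\lambda^*$ on $\mathcal E$, outside an event of probability at most $r^2$. The clock rate is $\lambda^*$ throughout, and every toss is preceded by $L$ idle cycles. The functions $g,\varsigma$ always refer to the toss in question.

First toss to $\pm D$ at level $g(\lambda^*)+2\rho$, and move $D\mapsto2D$, $-D\mapsto0$. Then toss to $\pm D$ at level $g(\lambda^*)-2\rho$, and move $-D\mapsto-2D$, $D\mapsto0$. By \eqref{eq:mono}, on $\mathcal E$ the loads now at $\pm2D$ are correctly classified, and those at $0$ have $|\lambda-\lambda^*|\le C\rho$. For the latter, \eqref{eq:track} gives
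\[
|\theta-\vartheta|\le C(h+\rho+r^2)<c_0d/2
\]
during the rest of the routine, if $c_1$ is small. They are thus safe on the finer positions $jd$, $|j|\le2k+1$, with radius $d/2$.

On these positions we evaluate the binary formula of depth $2k$ obtained by composing $(X_1\wedge X_2)\vee(X_3\wedge X_4)$ with itself $k$ times. A subformula of height $i$ takes the loads at $0$ to $+(i+1)d$ for true and to $-(i+1)d$ for false.
\begin{itemize}
\item A leaf is a toss to $\pm d$ at level $Z=g(\lambda^*)+\gamma_*\varsigma(\lambda^*)$, where $\Pp(G>\gamma_*)=p_*=(\sqrt5-1)/2$. This level is allowed because $C(h+\sigma)\le c_0d/2$.
\item For an OR gate of height $i$, run the first child and move $id\mapsto(i+1)d$, $-id\mapsto0$. Then run the second child and move $\pm id\mapsto\pm(i+1)d$.
\item For an AND gate, reverse the signs in these moves.
\end{itemize}
At the moves of a gate of height $i$, all other occupied positions have $|x|\ge(i+1)d$ and stay fixed, so the moves preserve order. At the end, move $\pm D\mapsto\pm2D$.

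Let $\lambda\ge\lambda^*+r$. The events $\{g(\lambda)+\xi'-r^2>Z\}$, one for each leaf, are independent. By \eqref{eq:mono} and the bounds on $\varsigma$, each has probability at least $p_*+cr/\sigma$. By \eqref{eq:coin}, each forces the outcome true if the load takes part in that toss. The formula is monotone, so on $\mathcal E$ the load is correctly classified whenever the formula is true on the indicators of these events. The case $\lambda\le\lambda^*-r$ is symmetric.

One composition maps the probability $p$ of true to $\mathcal A(p)=1-(1-p^2)^2$, as in \cite{Val84}. This increasing map has $p_*$ as its only fixed point in $(0,1)$, and $\mathcal A'(p_*)=4p_*^2>\sqrt2$. So $2\log_2(\sigma/r)+C$ iterations take $p_*\pm cr/\sigma$ to within $1/8$ of $1$ and of $0$, respectively. Moreover $1-\mathcal A(p)\le4(1-p)^2$ and $\mathcal A(p)\le2p^2$. A further $\log_2\log(1/r)+C$ iterations therefore reduce the error probability to $r^2$. This is the reason for the choice of $k$. The routine takes at most $CL4^k\le C(\sigma/r)^4\log^3(1/r)$ cycles.

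\smallskip
\emph{Step 7: writing and reading.} Let $\lambda_i^*$ be the midpoint of the gap between $I_i$ and $I_{i+1}$. To \emph{extract class $i$} from a register, compare its loads with $\lambda_i^*$, return those found larger, and keep the others. For $i=K$, keep all of them. Outside comparisons, use any fixed clock rate in $W$. Name five of the outer registers $\mathsf U,\mathsf S_+,\mathsf S_-,\mathsf{Yes},\mathsf{No}$.

To write, move all loads to $\mathsf U$. For $i=1,\dots,K$, extract class $i$ from $\mathsf U$, bring it to position $0$, and toss it to $\pm D$ at level
\[
Z=\vartheta_0^{\rm off}-v_i\,c_0\nu D/2 .
\]
Then move $\pm D$ to $\mathsf S_\pm$. If $v_i=\pm1$, all safe extracted loads go to $\mathsf S_\pm$. The message affects only these $K$ values of the input, and does so affinely.

To read, for $i=1,\dots,K$ extract class $i$ from each of $\mathsf S_+$ and $\mathsf S_-$. Send it to $\mathsf{Yes}$ if the sign of the register is $z_i$, and to $\mathsf{No}$ otherwise. Finally move $\mathsf{Yes}$ to $D$ and $\mathsf{No}$ to $-D$, begin an idle cycle, and let $N$ be its first step with $\zeta\ge\zeta_1$. At this step the first group is ON and the second is OFF. Both have temperature within $C\ell\le\eta/4$ of $\theta^\uparrow$.

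There are at most $3K$ comparisons, which gives \eqref{eq:time}. Since $K\le1/r$, their exceptional events have total probability at most $3Kr^2\le3\sigma$. Also $\log N\le6c_*\sigma^{-2/3}+C\log(1/\sigma)$, whereas $\rho^2/\sigma^2\ge c\,c_*^{-2}\sigma^{-2/3}$. For small $c_*$, \eqref{eq:noise} gives $\Pp(\mathcal E)\ge1-\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given $\mathbf q$ on the unit sphere of $\mathbb R^{n+1}$, cut $[0,K]$ into consecutive intervals of lengths $Kq_0^2,\dots,Kq_n^2$. Consider the function equal to $\operatorname{sign}q_j$ on the $j$th interval, and let $v_i(\mathbf q)$ be its integral over $[i-1,i]$. The map $\mathbf q\mapsto\mathbf v(\mathbf q)\in[-1,1]^K$ is continuous and odd. At most $n$ coordinates of $\mathbf v(\mathbf q)$ differ from $\pm1$.

The state of the model after writing $\mathbf v(\mathbf q)$ is a continuous function of $\mathbf q$ with values in $\mathbb R^n$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\mathbf q$. Choose $\mathbf z$ with $z_i=v_i(\mathbf q)$ whenever $|v_i(\mathbf q)|=1$. The corresponding intervals $I_i$ have total mass
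\[
\mu_*\ge\sum_i\mu(I_i)-n\max_i\mu(I_i).
\]
Let $y^\pm$ be the outputs of the population when $\pm\mathbf v(\mathbf q)$ is written and then read with $\mathbf z$. By Theorem \ref{thm:address},
\[
y^+(N)-y^-(N)\ge\mu_*(1-8\sigma)-(1-\mu_*)\ge2\mu_*-1-8\sigma .
\]
The model has the same output in both cases, so in one of them it errs by at least half of this amount.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Decreasing $\eta$ only removes inputs. We may thus fix $\eta$ as small as required below, and take $\Delta,c_*$ for this value. Let $\lambda_0$ be the least point of the support of $\mu$, and let $W=[\lambda_0,\lambda_0+\Delta]\cap[\lambda_{\min},\lambda_{\max}]$. Then $\mu(W)>0$.

Take $r=\exp(-c_*\sigma^{-2/3})$ and $K=\lfloor r^{-1/2}\rfloor$. Divide $W$ into $K$ equal intervals and shorten each by $r$ at both ends. Since the density is bounded and $n\le r^{-1/4}$, the preceding proof has
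\[
\mu_*\ge\mu(W)-O(rK+n/K)\ge\mu(W)-\sigma .
\]
If $\mu(W)=1$, the error is at least $\frac12-5\sigma$.

In the general case, suppose that no $\varepsilon_0$ exists. Then, along some sequence $\sigma\to0$, there are models of the stated dimension whose errors tend to zero. For each of them, take the two inputs of the preceding proof and continue both by $u=0$. The outputs of the model coincide from time $N$ on, so
\begin{equation}\label{eq:same}
\sup_{t\ge N}|y^+(t)-y^-(t)|\to0 .
\end{equation}

Consider the ideal thermostat $\dot\theta=\lambda(\theta_a-bm-\theta)$ with thresholds $\theta_\pm$. From a bounded set of states, it reaches its periodic orbit within a fixed time $T_1$. Afterwards its mode is $\mathsf m(\varphi+\omega t)$. Here $\omega$ is a fixed multiple of $\lambda$, the phase $\varphi$ is a continuous function of the initial state, and $\mathsf m$ is the $2\pi$-periodic indicator of a proper arc starting at $0$. For small $\eta$ and $\theta\in[\theta_+-\frac34\eta,\theta_+-\frac14\eta]$, we have $\sin\varphi\ge c$ in the ON mode and $\sin\varphi\le-c$ in the OFF mode.

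Along a subsequence, the joint laws of $(\omega,\varphi(m(N),\theta(N)))$ under the two inputs converge weakly to measures $\pi^\pm$. Their common $\omega$-marginal is fixed and has a density. Define the complex measure
\[
\Pi(U)=\int_{\{\omega\in U\}}e^{\mathrm i\varphi}\,d(\pi^+-\pi^-).
\]
By Theorem \ref{thm:address},
\begin{equation}\label{eq:positive}
\operatorname{Im}\Pi(\omega(W))\ge2c\,\mu(W)>0 .
\end{equation}

The variable $\bar\theta(N)$ is bounded, $h\to0$, and $\xi\to0$ in probability uniformly on time intervals of bounded length. The ideal thermostat crosses its thresholds transversally. So on such intervals, the switching times of the load differ by $o(1)$ in probability from those of the ideal thermostat started at $(m(N),\theta(N))$. Integrating \eqref{eq:same} against continuous functions of time with compact support in $(T_1,\infty)$, we find that the bounded function
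\[
Y(t)=\int\mathsf m(\varphi+\omega t)\,d(\pi^+-\pi^-),\qquad t\in\mathbb R,
\]
vanishes almost everywhere on $(T_1,\infty)$.

Let $\omega_0=\omega(\lambda_0)$ and expand $\mathsf m$ in a Fourier series. The constant term cancels in $Y$, and the first coefficient is nonzero. All other harmonics have frequencies outside $(-\omega_0,2\omega_0)$. On this interval, the Fourier transform of $Y$ is therefore a nonzero multiple of $\Pi$. In particular it vanishes on $(-\omega_0,\omega_0)$.

Since $Y$ is bounded and supported on a half-line, its Fourier transform is the distributional boundary value of a function holomorphic in a half-plane. Such a boundary value is identically zero if it vanishes on an open interval \cite[Section 3.1]{Hor90}. Hence $\Pi=0$ on $(-\omega_0,2\omega_0)$. This interval contains $\omega(W)$ because $\Delta<\lambda_{\min}$, which contradicts \eqref{eq:positive}.
\end{proof}

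\end{document}
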